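# Heavy-Tailed Bandits When the Moment Bound Is Tight

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $\mathrm{KL}_{\inf}$-UCB algorithm of Agrawal, Juneja and Koolen takes as input a bound $B$ on the $(1+\epsilon)$-th moments of the arms. We ask what happens when this bound is exactly right for the best arm. With the practical threshold $\log t$, the algorithm is asymptotically optimal whenever the bound is strict. At equality its regret is $(1+o(1))\,\Delta(\log T)^{5/2}/(5\sqrt\pi)$, where $\Delta$ is the smallest gap. This constant holds whenever $|X|^{1+\epsilon}$ has finite positive variance, and we also compute it for heavier power tails. The threshold $\log t+c\log\log t$ is optimal on the whole class if and only if $c>3/2$, and geometric batching lowers the critical value to $1/2$. Finally, every policy that abandons arms violating the moment bound as quickly as $\mathrm{KL}_{\inf}$-UCB suffers regret of at least the same order, with at least the same constant in the finite-variance case.

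## 1 Introduction

A player repeatedly chooses one of $K$ unknown distributions and receives a sample from it. Her regret is the expected shortfall from always choosing the largest mean. Bubeck et al. (2013) showed that logarithmic regret is possible when all that is known is a bound $\mathbb E|X|^{1+\epsilon}\le B$. Agrawal, Juneja and Koolen (2021), henceforth AJK, then matched the lower bound of Burnetas and Katehakis (1996) for this class. Their index is the largest mean among distributions that obey the moment bound and lie in a KL ball around the empirical distribution.

AJK prove optimality for the threshold $\log t+2\log\log t+2\log(1+N_a(t))+1$, and the extension by Panda and Agrawal (2026) keeps this form. A second algorithm of AJK has a smaller threshold, but inflates $B$ and so loses exact optimality. In their experiments AJK settle on the threshold $\log t$, which comes with no guarantee. Such a simplification is customary (Garivier and Cappé, 2011), and it is harmless for Bernoulli arms (Honda, 2019).

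The moment class has a feature that bounded-support classes lack: the data can contradict it. When the KL ball misses the class, the index is $-\infty$. The algorithm thus contains a sequential test of its own assumption, and it suspends arms that fail. We ask what this test costs when the best arm lies on the boundary of the class, and whether any policy could run such a test more cheaply.

The closest bandit results are the following. Cowan et al. (2018) showed that the Burnetas–Katehakis index fails for normal arms of unknown variance. That failure comes from the first few samples, whereas ours accumulates over all polynomial scales of the sample size. Chen et al. (2022) test a safety constraint at level $\log t+3\log\log t$ and prove logarithmic regret. They also observe that a best arm on the boundary defeats naive Thompson sampling. Fan and Glynn (2024) and Panda and Agrawal (2026) study the polynomial decay exponent of the probability of losing the best arm. Our question depends on the logarithmic factors and the constant in that probability.

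Our methods come from sequential analysis. Mixture changes of measure with renewal corrections are due to Lai and Siegmund (1977). Crossing formulas like ours are classical for normal data (Siegmund, 1985). Pollak (1978) proved that mixture tests are nearly optimal in exponential families, and our lower bound follows that idea, with an information calculation in the style of Clarke and Barron (1990). For the nonparametric statistic, Orabona and Jun (2024) give iterated-logarithm bounds through Robbins-type priors, Ram and Ramdas (2026) prove a law of the iterated logarithm, and Ming et al. (2026) prove a sharp fixed-sample tail bound. We need matching upper and lower crossing asymptotics over exponentially long horizons, without exponential moments.

In summary, the threshold $\log t+c\log\log t$ delivers the asymptotic guarantee of AJK exactly in these cases.

| | Best arm strictly inside the class | All instances |
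|---|---|---|
| One sample at a time | $c\ge0$ | $c>3/2$ |
| Geometric batches | $c\ge0$ | $c>1/2$ |

**Roadmap:** Section 2 gives the setting. Section 3.1 states the results for $\mathrm{KL}_{\inf}$-UCB, Section 3.2 the lower bound for all policies, and Section 3.3 the regret analysis. Section 4 concludes. The probabilistic estimates are proved in the appendices.

## 2 Background and the lower bound

Fix $B>0$ and $p=1+\epsilon>1$. Writing $m(\kappa)$ for the mean of $\kappa$, let
$$\mathcal L=\{\kappa:\mathbb E_\kappa|X|^p\le B\},\qquad \mathrm{KL}_{\inf}(\nu,y)=\inf\{\mathrm{KL}(\nu,\kappa):\kappa\in\mathcal L,\ m(\kappa)\ge y\}.$$
An *instance* is a vector $\mu\in\mathcal L^K$, $K\ge2$, whose means satisfy $B^{1/p}>m_1>m_2\ge\dots\ge m_K$. So the best arm is unique and is not the point mass at $B^{1/p}$. Policies do not know the horizon.

Let $N_a(T)$ count the pulls of arm $a$ and let $\Delta_a=m_1-m_a$, so that $\mathbb ER_T=\sum_a\Delta_a\mathbb EN_a(T)$. Burnetas and Katehakis (1996) show that a policy with subpolynomial regret on all instances has
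$$\liminf_{T\to\infty}\frac{\mathbb EN_a(T)}{\log T}\ge\frac1{d_a},\qquad d_a=\mathrm{KL}_{\inf}(\mu_a,m_1),\quad a\ne1.$$

Each arm has its own i.i.d. sequence of samples, and $\hat\mu_{a,n}$ is the empirical distribution of the first $n$. Put
$$Z_{a,n}(y)=n\,\mathrm{KL}_{\inf}(\hat\mu_{a,n},y),\qquad Z_{a,n}=n\inf_{\kappa\in\mathcal L}\mathrm{KL}(\hat\mu_{a,n},\kappa)\le Z_{a,n}(y).$$
We use three facts from AJK (Appendices A, B.4 and B.1).

- **(F1)** The map $y\mapsto\mathrm{KL}_{\inf}(\nu,y)$ is nondecreasing and convex. It is finite and continuous on $|y|<B^{1/p}$.
- **(F2)** $\mathbb E\,e^{Z_{a,n}(m_a)}\le e(n+1)^2$.
- **(F3)** For $m_a<y<B^{1/p}$ we have $\mathrm{KL}_{\inf}(\mu_a,y)>0$. For each $\delta>0$, the probability that $Z_{a,n}(y)/n\le\mathrm{KL}_{\inf}(\mu_a,y)-\delta$ decays exponentially in $n$.

## 3 The algorithm

Fix $c\in\mathbb R$ and a batch factor $\eta\ge0$. Let $g\ge0$ be nondecreasing, with $g(t)=\log t+c\log\log t$ for large $t$. After pulling each arm once, $\mathrm{KL}_{\inf}$-UCB proceeds in batches. When a batch starts in round $t$, an arm with $n$ samples has index
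$$U_a(t)=\sup\{y:Z_{a,n}(y)\le g(t)\}.$$
An arm of largest index is pulled $\max\{1,\lceil\eta n\rceil\}$ times, with ties broken arbitrarily. We have $U_a(t)=-\infty$ exactly when $Z_{a,n}>g(t)$, and we then call the arm *rejected*.

We omit the subscript for arm 1. Let $Y=|X|^p/B-1\ge-1$ for $X\sim\mu_1$, and define $Y_i$ from the samples in the same way. By duality (Honda and Takemura, 2015; Ming et al., 2026, Theorem 4.8),
$$Z_n=\max_{0\le\lambda\le1}\ell_n(\lambda),\qquad \ell_n(\lambda)=\sum_{i\le n}\log(1+\lambda Y_i).\tag{1}$$

We call $\mu_1$ *slack* if $\mathbb EY<0$ and *tight* if $\mathbb EY=0$. A tight $\mu_1$ is *$\alpha$-regular* in either of two cases:

- $\alpha=2$ and $0<\mathbb EY^2<\infty$;
- $1<\alpha<2$ and $\mathbb P(Y>z)$ is regularly varying with index $-\alpha$.

Set
$$\gamma_\alpha=\sqrt{\frac{(\alpha-1)^3}{2\pi\alpha}}.$$
An arm supported on $[-B^{1/p},B^{1/p}]$ is called *safe*. A safe arm is never rejected.

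### 3.1 Main results

**Theorem 1.** *Let $\mu_1$ be $\alpha$-regular. If $\eta=0$ and $0\le c<3/2$, then*
$$\mathbb ER_T\sim\frac{\Delta_2\,\gamma_\alpha}{5/2-c}\,(\log T)^{5/2-c}.$$
*If $\eta>0$ and $0\le c<1/2$, then $\mathbb ER_T=\Theta((\log T)^{3/2-c})$.*

For $\alpha=2$ and $c=0$ the constant is $\Delta_2/(5\sqrt\pi)$. Batching was introduced to save computation at the price of regret. Here it reduces regret by a factor of order $\log T$, because the test is run less often.

Call $g$ *adequate* for a set of instances if $\limsup_T\mathbb EN_a(T)/\log T\le(1+\eta)/d_a$ for every $a\neq1$ on each of them. This is the guarantee of AJK, and for $\eta=0$ it is asymptotic optimality.

**Theorem 2.** *Fix $K\ge2$.*

1. *For any $\eta\ge0$, $g$ is adequate for the instances with slack best arm if and only if $c\ge0$.*
2. *For $\eta=0$, $g$ is adequate for all instances if and only if $c>3/2$.*
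3. *For $\eta>0$, $g$ is adequate for all instances if and only if $c>1/2$.*

Exact equality is not needed for the effect to appear. By the next result, a relative slack of $o((\log T)^{-2/3})$ already makes the number of suboptimal pulls much larger than $\log T$.

**Proposition 3.** *Let $\eta=c=0$, let $\mu_1$ be $\alpha$-regular, and let arm 2 be safe. Replace $\mu_1$ by $(1-s)\mu_1+s\delta_0$, whose $p$-th moment is $(1-s)B$. There is a constant $C$, independent of $s$ and $T$, such that*
$$\mathbb E[T-N_1(T)]\ge C^{-1}\min\{\log T,1/s\}^{3/2}$$
*whenever the minimum is at least $C$.*

### 3.2 A lower bound for all policies

The test is useful when the moment bound is a risk constraint, so that arms violating it should be abandoned. For $0\le\lambda\le1$ and tight $\mu_1$, let $d\mu_1^\lambda=(1+\lambda Y)\,d\mu_1$. Write $\mathbb P_\lambda,\mathbb E_\lambda$ for the bandit in which $\mu_1^\lambda$ replaces $\mu_1$.

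For regular $\mu_1$ and $\lambda>0$, this arm lies outside $\mathcal L$. Its divergence from the class is
$$D(\lambda):=\mathrm{KL}(\mu_1^\lambda,\mu_1)=\inf_{\kappa\in\mathcal L}\mathrm{KL}(\mu_1^\lambda,\kappa),$$
by the Donsker–Varadhan inequality applied to $\log(1+\lambda Y)$. To first order, abandoning it takes $\log T/D(\lambda)$ pulls. To record the next two terms, say that a policy has *rejection profile* $(c,b)$ at $\mu$ if
$$\limsup_{T\to\infty,\ \lambda\downarrow0}\big\{D(\lambda)\,\mathbb E_\lambda N_1(T)-\log T-c\log\log T\big\}\le b,$$
where the limit is joint.

**Theorem 4.** *Let $\mu_1$ be $\alpha$-regular, $0\le c<5/2$ and $b\in\mathbb R$. Every policy with rejection profile $(c,b)$ at $\mu$ has, on the instance $\mu$,*
$$\liminf_{T\to\infty}\frac{\mathbb ER_T}{(\log T)^{5/2-c}}\ge\frac{\Delta_2\,e^{-b-1/2}}{5/2-c}\sqrt{\frac{\alpha-1}{2\pi\alpha}}.$$
*If arm 2 is safe, then $\mathrm{KL}_{\inf}$-UCB with $\eta=0$ has profile $(c,b)$ for some finite $b$, and for $b=-1/2$ when $\alpha=2$.*

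For $\alpha=2$ and $b=-1/2$, the lower bound equals the constant of Theorem 1. So for $c<3/2$, no policy that rejects as quickly as $\mathrm{KL}_{\inf}$-UCB improves on its regret, even by a constant factor. Moreover, a profile with $c<3/2$ rules out logarithmic regret for any policy.

A player who trusts the moment bound can instead switch the test off. By (1), this takes one extra one-dimensional maximization.

**Proposition 5.** *Replace the index by $\sup\{y:Z_{a,n}(y)-Z_{a,n}\le g(t)\}$. Then $g$ is adequate for all instances, for every $c\ge0$ and $\eta\ge0$.*

### 3.3 Regret analysis

We first show that, apart from a bounded expected number of rounds, the index of the best arm is low only when that arm is rejected. This rests on a deterministic inequality, proved in Appendix A.

**Lemma 6.** *For $-B^{1/p}<y<y'<B^{1/p}$ there is $\beta>0$ such that, for every $n$ and every sample,*
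$$Z_n(y)>Z_n\quad\Longrightarrow\quad Z_n(y')\ge Z_n(y)+\beta n.$$

Taking $y'=m_a$ and using (F2), we obtain, for $-B^{1/p}<y<m_a$,
$$\mathbb E\,\Xi_a(y)<\infty,\qquad \Xi_a(y):=\sum_n e^{Z_{a,n}(y)}\mathbf 1\{Z_{a,n}(y)>Z_{a,n}\}.\tag{2}$$

At the start of a batch, every sample count lies on the grid $\mathcal N$ generated from $1$ by $n\mapsto n+\max\{1,\lceil\eta n\rceil\}$. Consecutive grid points have ratio in $[1+\eta,2+\eta]$. Define
$$Z^*_{a,N}=\max_{n\in\mathcal N,\ n\le N}Z_{a,n},\qquad J_N(x,x')=\int_x^{x'}e^u\,\mathbb P(Z_N^*>u)\,du.$$
The following estimates are proved in Appendices B and C.

**Proposition 7.** *Limits are taken as $x\to\infty$.*

- *(a) For any $\mu_1\in\mathcal L$, $N\geq1$ and $x\ge2$: $\ \mathbb P(Z_N^*>x)\le2e\sqrt x\,(\log 6N+\sqrt x)\,e^{-x}$.*
- *(b) For slack $\mu_1$: $\ \mathbb P(\sup_nZ_n>x)=o(e^{-x})$.*
- *(c) For tight $\mu_1$, $\eta>0$ and $\log N=O(x)$: $\ J_N(x,2x)=O(x^{3/2})$.*

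*In the remaining parts $\mu_1$ is $\alpha$-regular.*

- *(d) For $\eta=0$, $\log N\sim x$ and fixed $h>0$: $\ \limsup|x^{-3/2}J_N(x,x+h)-\gamma_\alpha h|\le C$, with $C$ independent of $h$.*
- *(e) For $\eta=0$ there are constants $h,C$ with $J_{Cx}(x,x+h)\ge\sqrt x$ for large $x$.*
- *(f) For $\eta>0$ and $N=e^{x/2}$: $\ \liminf x^{-3/2}J_N(x,3(2+\eta)x)$ is at least a positive constant depending only on $\alpha$.*

Regret is tied to these probabilities through the sums
$$\Sigma^+(T)=\sum_{t\le T}\mathbb P\Big(Z_t^*>g\big(\tfrac t{1+\eta}\big)\Big),\qquad \Sigma^-_\theta(T)=\sum_{t\le T}\mathbb P\big(Z^*_{\theta t}>g(t)\big),\quad 0<\theta<1.$$

**Lemma 8.** *Let $c\ge0$.*

- *(a) For any set $S$ of suboptimal arms, $\sum_{a\in S}\mathbb EN_a(T)\le(1+\eta+o(1))\sum_{a\in S}\frac{\log T}{d_a}+\Sigma^+(T)$.*
- *(b) If $m_a<m_2$, then $\mathbb EN_a(T)=O(\log T)$.*
- *(c) $\mathbb E[T-N_1(T)]\ge(1-\theta)^2\,\Sigma_\theta^-(T)-O(1)$. If arm 2 is safe, this holds for all real $c$ and without the $O(1)$ term.*

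*Proof.* Fix $y\in(m_a,m_1)$, and let $M_a$ be the last $n$ with $Z_{a,n}(y)\le g(T)$, or $0$ if there is none. By (F1), the batches of arm $a$ begun with $U_a\ge y$ contain at most $(1+\eta)M_a+1$ pulls. By (F3),
$$\mathbb EM_a\le(1+o(1))\frac{\log T}{\mathrm{KL}_{\inf}(\mu_a,y)}.$$

The batch containing round $t$ starts no earlier than $t/(1+\eta)$. If an arm $i$ with $m_i>y$ has index below $y$ at that start, then the event
$$E_{i,t}=\big\{Z^*_{i,t}>g(\tfrac t{1+\eta})\big\}\cup\big\{\log\Xi_i(y)>g(\tfrac t{1+\eta})\big\}$$
occurs. Since $c\ge0$, (2) shows that the probabilities of the second set are summable in $t$.

(a) Take $y\in(m_2,m_1)$. Apart from initialization, any pull of an arm in $S$ not yet counted occurs on $E_{1,t}$. Sum over $t$ and let $y\uparrow m_1$.

(b) Take $y\in(m_a,m_2)$. The remaining pulls occur on $E_{1,t}\cap E_{2,t}$. These events are independent, and each has probability $O(t^{-1}\log^{3/2}t)$ by (2) and Proposition 7(a). The product is summable.

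(c) By considering the last $t$ counted on the right, we see that every policy satisfies
$$T-N_1(T)\ge(1-\theta)\sum_{t\le T}\mathbf 1\{N_1(t)\le\theta t\}.\tag{3}$$
By Proposition 7(a) and a dyadic union bound, there is $n_0$ such that, with probability at least $1-\theta$, we have $Z^*_{2,t}\le g(t)$ for all $t\ge n_0$. This event is independent of arm 1.

On it, suppose that $Z_n>g(t)$ for some $n\in\mathcal N\cap(n_0,\theta t]$. Once arm 1 has $n$ samples, it is rejected through round $t$ while arm 2 is not. Hence $N_1(t)\le\theta t$, and
$$\mathbb P(N_1(t)\le\theta t)\ge(1-\theta)\big[\mathbb P(Z^*_{\theta t}>g(t))-\mathbb P(Z^*_{n_0}>g(t))\big].$$
The last probability is summable by (F2). If arm 2 is safe, take $n_0=0$. ∎

We pass from sums to integrals by substituting $u=g(t)$, for which $dt=(1+o(1))u^{-c}e^u\,du$. By monotonicity of the summand,
$$\sum_{t:\ x\le g(t)<x'}\mathbb P(Z_N^*>g(t))=(1+o(1))\int_x^{x'}u^{-c}e^u\,\mathbb P(Z_N^*>u)\,du+O\big(\mathbb P(Z_N^*>x)\big).\tag{4}$$
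The last term is exponentially small whenever $\log N=O(x)$.

#### 3.3.1 Proof of Theorem 1

Let $\eta=0$, and split the range of $g(t)$ into windows $[x,x+h)$. Within a window, $t$ and $\theta t$ lie between two values of $N$ with $\log N\sim x$. By (4) and Proposition 7(d), the window contributes $(\gamma_\alpha h+O(1))x^{3/2-c}$ to each of $\Sigma^+$ and $\Sigma_\theta^-$, with the $O(1)$ term independent of $h$. Summing and then letting $h\to\infty$ gives
$$\Sigma^+(T)\sim\Sigma^-_\theta(T)\sim\frac{\gamma_\alpha}{5/2-c}(\log T)^{5/2-c},\qquad 0\le c<5/2.\tag{5}$$

Let $\eta>0$. Summing Proposition 7(c) over dyadic windows gives, for every tight $\mu_1$,
$$\Sigma^+(T)=O\big((\log T)^{3/2-c}+\log\log T\big).\tag{6}$$
For regular $\mu_1$, Proposition 7(f) with $x=g(T)/(3(2+\eta))$ gives, for $0\le c\le1/2$ and large $T$,
$$\Sigma^-_{1/2}(T)\ge C_{\alpha,\eta}^{-1}(\log T)^{3/2-c}.\tag{7}$$

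For the upper bounds, apply Lemma 8(a) to $S=\{a:m_a=m_2\}$ and Lemma 8(b) to the other arms. For the lower bounds, use $\mathbb ER_T\ge\Delta_2\mathbb E[T-N_1(T)]$ and Lemma 8(c), letting $\theta\downarrow0$ when $\eta=0$. In the stated ranges of $c$, the $O(\log T)$ terms are negligible. ∎

#### 3.3.2 Proof of Theorem 2

**Sufficiency.** By Lemma 8(a) it suffices that $\Sigma^+(T)=o(\log T)$. For slack $\mu_1$ and $c\ge0$ this follows from Proposition 7(b). For tight $\mu_1$ it follows from Proposition 7(a) if $c>3/2$, and from (6) if $\eta>0$ and $c>1/2$.

**Necessity.** Let all suboptimal arms be $\delta_0$, which is safe.

Suppose $c<0$. Choose a slack $\mu_1$ on $[0,\infty)$ with $\mathbb P(1+Y>z)\asymp z^{-1}(\log z)^{-1-|c|/2}$. For $2\le i\le\sqrt t$, let $n\le(2+\eta)i$ be the first grid point with $n\ge i$. Then
$$Z_n\ge\ell_n(1/n)\ge\log\frac{1+Y_i}{en}.$$
The events $\{1+Y_i>e(2+\eta)\,i\,e^{g(t)}\}$ are independent, and their probabilities add up to order $e^{-g(t)}(\log t)^{-|c|/2}$. So $\Sigma^-_{1/2}(T)$ has order at least $(\log T)^{1+|c|/2}$. By Lemma 8(c), $g$ is not adequate.

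Suppose now that $0\le c\le3/2$ with $\eta=0$, or $0\le c\le1/2$ with $\eta>0$. Let $\mu_1$ be uniform on the two points $(B(1\pm s))^{1/p}$, where $0<s<1$. It is 2-regular. By (5), (7) and Lemma 8(c), $\liminf\mathbb E[T-N_1(T)]/\log T$ is at least a positive constant independent of $s$.

Hölder's inequality gives $m(\kappa)\le B^{1/p}(1-\kappa(\{0\}))^{1-1/p}$ for $\kappa\in\mathcal L$. As $s\downarrow0$ we have $m_1\to B^{1/p}$, and therefore $d_a\to\infty$. Adequacy thus fails for small $s$. ∎

#### 3.3.3 Proofs of Propositions 3 and 5

For Proposition 3, the replacement multiplies the probability of any event determined by the first $Cx$ samples by at least $(1-s)^{Cx}$. This factor is bounded below when $2\le x\le1/s$. By (4) and Proposition 7(e), each window $[x,x+h)$ with $x$ large and $x+h\le\min\{\log T,1/s\}$ contributes at least a constant times $\sqrt x$ to $\Sigma^-_{1/2}(T)$. Sum over windows and apply Lemma 8(c).

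For Proposition 5, repeat the proof of Lemma 8(a). The new index of arm 1 can fall below $y$ only on the second set in $E_{1,t}$, so the term $\Sigma^+$ disappears. The bound on $\mathbb EM_a$ is unchanged, because (F2) gives $\mathbb P(Z_{a,n}>\delta n)\le e(n+1)^2e^{-\delta n}$. ∎

## 4 Conclusion

The $\mathrm{KL}_{\inf}$ index both bounds a mean and tests a moment condition. The first task needs only the threshold $\log t$. The second needs $\frac32\log\log t$ more, and Theorem 4 shows that no other policy with logarithmic regret avoids this delay. We end with the limits of our results.

- For $\alpha<2$ the regret constant of $\mathrm{KL}_{\inf}$-UCB is exact, but Theorem 4 matches it only up to a constant factor.
- With batches we determine the order of the regret and the critical threshold, but not the leading constant.
- Proposition 3 is only a lower bound on the crossover between slack and tight instances.

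## Appendix A. Proof of Lemma 6

Let $\hat\lambda$ maximize (1), and put $\phi=1+\hat\lambda Y\ge\min\{1,1+Y\}$. Let $\kappa_0$ put mass $1/(n\phi(X_i))$ at each sample and any remaining mass at $0$. The first-order conditions for $\hat\lambda$ show that $\kappa_0\in\mathcal L$, and that mass remains only if $\hat\lambda=1$, in which case $\phi(0)=0$. Thus $\phi\kappa_0=\hat\mu_n$ and $n\,\mathrm{KL}(\hat\mu_n,\kappa_0)=Z_n$. The hypothesis $Z_n(y)>Z_n$ forces $m(\kappa_0)<y$.

Take any $\kappa_1\in\mathcal L$ with $m(\kappa_1)\ge y'$. Put $\nu=|\kappa_1-\kappa_0|$ and $z=\int\phi\,d\nu$. The measure $\phi\kappa_1$ has mass at most one. Placing its missing mass at an extra point and applying Pinsker's inequality gives
$$\mathrm{KL}(\hat\mu_n,\kappa_1)-Z_n/n=\mathrm{KL}(\phi\kappa_0,\phi\kappa_1)\ge z^2/2.$$
Both $\int d\nu$ and $\int(1+Y)\,d\nu$ are at most $2$. Hölder's inequality on $\{Y\le0\}$ and on $\{Y>0\}$ yields
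$$y'-y\le B^{1/p}\int(1+Y)^{1/p}\,d\nu\le2B^{1/p}\big(z^{1/p}+z^{1-1/p}\big).$$
Hence $Z_n(y')\ge Z_n+\beta'n$, where $\beta'>0$ depends only on $y'-y$, $B$ and $p$. Since $Z_n(m(\kappa_0))=Z_n$, convexity gives
$$Z_n(y')-Z_n(y)\ge\frac{y'-y}{y'-m(\kappa_0)}\,\beta'n\ge\frac{y'-y}{2B^{1/p}}\,\beta'n.\qquad∎$$

## Appendix B. Upper bounds on rejection probabilities

### B.1 Proof of Proposition 7(a)

Define a measure $w$ and a mixture $L_n$ by
$$w(d\lambda)=\mathbf 1_{[1/(6N),1]}\frac{d\lambda}\lambda+\sqrt x\,\mathbf 1_{[1/4,1]}\,d\lambda,\qquad L_n=\int e^{\ell_n(\lambda)}\,w(d\lambda).\tag{8}$$
We claim that if $n\le N$ and $Z_n\ge x\ge2$, then
$$w\{\lambda:\ell_n(\lambda)\ge Z_n-1\}\ge\frac{\sqrt x}{2Z_n}.\tag{9}$$

If $\hat\lambda>1/2$, concavity and $\ell_n(0)=0$ show that this set contains $[(1-1/Z_n)\hat\lambda,\hat\lambda]\subset[1/4,1]$. This proves (9).

If $\hat\lambda\le1/2$, put $q_i=\hat\lambda Y_i/(1+\hat\lambda Y_i)\in[-1,1)$. Stationarity gives $\sum q_i=0$, so
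$$Z_n=\sum_i\big(-\log(1-q_i)-q_i\big)\ge\tfrac14\sum_iq_i^2.$$
For $0\le s\le1/(2\sqrt{Z_n})$, it follows that
$$\ell_n((1-s)\hat\lambda)-Z_n=\sum_i\log(1-sq_i)\ge-s^2\sum_iq_i^2\ge-1.$$
Also $\hat\lambda\ge1/(3n)$. Otherwise $\sum q_i^+=\sum q_i^-\le n\hat\lambda/(1-\hat\lambda)\le1/2$, which would give $e^{-Z_n}=\prod(1-q_i)\ge1/2$. So the set in (9) has mass at least $1/(2\sqrt{Z_n})$, proving the claim.

Since $e^z/z$ increases for $z\ge1$, (9) implies
$$L_n\ge\frac{\sqrt x}{2eu}\,e^u\qquad\text{whenever } n\le N \text{ and } Z_n>u\ge x.\tag{10}$$
The process $L_n$ is a nonnegative supermartingale with $L_0\le\log6N+\sqrt x$. Ville's inequality finishes the proof. ∎

### B.2 Proof of Proposition 7(b)

Let $A_{n,k}$ be the average of $\prod_{i\in I}(1+Y_i)$ over the $k$-element subsets $I$ of $\{1,\dots,n\}$. As in Ming et al. (2026, Theorem 3.3),
$$e^{\ell_n(\lambda)}=\sum_k\binom nk\lambda^k(1-\lambda)^{n-k}A_{n,k}\le\max_kA_{n,k}.$$
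For fixed $k$, the U-statistics $(A_{n,k})_{n\ge k}$ form a reverse martingale. With $F_k=\{\sup_nA_{n,k}>e^x\}$ and $x>0$, Doob's inequality gives
$$e^x\,\mathbb P\big(\sup_nZ_n>x\big)\le\sum_{k\ge1}\mathbb E[A_{k,k};F_k].$$
Each term tends to zero and is at most $(1+\mathbb EY)^k$, which is summable. Dominated convergence applies. ∎

### B.3 Proof of Proposition 7(c)

By (9) and a change of measure,
$$\begin{aligned}J_N(x,2x)&\le e^{2x}\,\mathbb P(Z_N^*>3x)+\sum_{n\in\mathcal N,\,n\le N}\mathbb E[e^{Z_n};\,x<Z_n\le3x]\\&\le o(1)+6e\sqrt x\int\sum_{n\in\mathcal N}\mathbb P_\lambda\big(x/2\le\ell_n(\lambda)\le3x\big)\,w(d\lambda).\end{aligned}$$
The measure $w$ has mass $O(x)$, so it suffices to bound the inner sum by a constant.

The function $\psi(s)=-\log\mathbb E(1+\lambda Y)^{1-s}$ is concave and nonnegative on $[0,1)$, and vanishes at $0$. For $s=1/x\le1/5$ we therefore have $\psi(2s)\le2\psi(s)$ and $\psi(3s)\ge\psi(s)/2$.

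The function $f(z)=e^{-sz}(1-e^{-sz})^2$ is nonnegative, and is bounded below on $[x/2,3x]$ by a positive absolute constant. Moreover,
$$\mathbb E_\lambda f(\ell_n(\lambda))=e^{-n\psi(s)}-2e^{-n\psi(2s)}+e^{-n\psi(3s)}\le\min\{4n\psi(s),\,2e^{-n\psi(s)/2}\}.$$
Since $\mathcal N$ grows geometrically, the sum of the right side over $\mathcal N$ is bounded in terms of $\eta$ alone. ∎

## Appendix C. Sharp rejection probabilities

Throughout, $\mu_1$ is $\alpha$-regular and $0<\lambda\le1/8$. Put
$$\xi=\log(1+\lambda Y),\quad q=\frac{\lambda Y}{1+\lambda Y},\quad D=\mathbb E_\lambda\xi,\quad\tilde D=-\mathbb E\xi,\quad v=\mathbb E_\lambda q^2.$$
Note that $|q|\le1$ and $\mathbb E_\lambda q=0$.

### C.1 The tilted distributions

**Lemma 9.** *As $\lambda\downarrow0$,*
$$\log D\sim\alpha\log\lambda,\qquad v/D\to\alpha(\alpha-1),\qquad\tilde D/D\to\alpha-1,\qquad\mathbb E_\lambda\xi^2=O(D).$$
*If $\alpha=2$, then also $\mathbb E_\lambda|\xi|^3=o(D)$.*

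*Proof.* Each quantity has the form $\mathbb Ef(\lambda Y)$ with $|f(z)|\le Cz^2$ for $z\ge-1/8$. For $\alpha=2$, divide by $\lambda^2$ and use dominated convergence.

For $\alpha<2$, we have $f'(z)=O(|z|)$ near zero, and $f'$ grows at most polylogarithmically. Potter's bounds for regularly varying functions give
$$\mathbb Ef(\lambda Y)=\int_0^\infty f'(z)\,\mathbb P(Y>z/\lambda)\,dz+O(\lambda^2)\sim\mathbb P(Y>1/\lambda)\int_0^\infty f'(z)z^{-\alpha}\,dz.$$
So $D$, $v$ and $\mathbb E_\lambda\xi^2$ are asymptotic to positive multiples of $\mathbb P(Y>1/\lambda)$. The two ratios follow from Karamata's theorem and the identities $\lambda^2D''=v$ and $\lambda D'=D+\tilde D$. ∎

By continuity, $v/D$, $\tilde D/D$ and $\mathbb E_\lambda\xi^2/D$ are bounded on $(0,1/8]$. The first two are also bounded away from zero.

### C.2 A local expansion

Given a level $x$, define
$$n_\pm=\Big\lceil\frac{x\pm x^{5/6}}D\Big\rceil,\qquad\sigma^2=\frac{xv}D,\qquad S_n=\sum_{i\le n}q_i,\qquad G=\frac{S_{n_-}}\sigma.$$

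**Lemma 10.** *Fix $C_0$. As $x\to\infty$, uniformly in $\lambda\in[e^{-C_0x},1/8]$, there is an event $\Gamma$ with $\mathbb P_\lambda(\Gamma^c)=O(\log^{-2}x)$ on which the following hold.*

1. *$|G|=O(\log x)$, $\ \max_{n\le n_+}|\ell_n(\lambda)-nD|\le x^{2/3}$, and $\max_{n\le n_-}Z_n\le x-x^{3/4}$.*
2. *$Z_n=\ell_n(\lambda)+G^2/2+o(1)$ for $n_-\le n\le n_+$.*
3. *For these $n$, $\int e^{\ell_n}dw=(1+o(1))\,e^{Z_n}\sqrt{2\pi}/\sigma$ for every measure $w$ on $[0,1]$ of mass at most $C_0x$ that equals $d\lambda'/\lambda'$ on $[\lambda/2,2\lambda]$. If $w$ is only bounded by $d\lambda'/\lambda'$ there, this holds with "$\le$".*

*The error terms are bounded deterministically. Furthermore, $\mathbb E_\lambda G^2\le1$ and $\mathbb E_\lambda[G^2;\Gamma]\to1$.*

*Proof.* By Lemma 9 and Kolmogorov's inequality, each of the bounds
$$\max_{n\le n_+}|\ell_n(\lambda)-nD|\le x^{2/3},\qquad\max_{n\le n_+}\Big|\sum_{i\le n}q_i^2-nv\Big|\le x^{2/3}\tag{11}$$
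fails with probability $O(x^{-1/3})$. Likewise, each of
$$|S_{n_-}|\le\sqrt x\log x,\qquad\max_{n_-\le n\le n_+}|S_n-S_{n_-}|\le\sqrt x/\log^2x$$
fails with probability $O(\log^{-2}x)$.

Under (11), $\ell_{n_-}(\lambda)\le x-x^{5/6}/2$. Since $\log n_-=O(x)$, a change of measure and Proposition 7(a) with $\eta=0$ give
$$\mathbb P_\lambda\Big(\max_{n\le n_-}Z_n>x-x^{3/4},\ \ell_{n_-}(\lambda)\le x-\tfrac12x^{5/6}\Big)=O\big(x^{3/2}e^{x^{3/4}-x^{5/6}/2}\big).$$
Let $\Gamma$ exclude all these failures. Item 1 follows.

On $\Gamma$, for $n_-\le n\le n_+$ and uniformly in $|z|\le\log^{3/2}x$, Taylor's formula gives
$$\ell_n\big((1+z/\sigma)\lambda\big)-\ell_n(\lambda)=\sum_{i\le n}\log(1+zq_i/\sigma)=zG-z^2/2+o(1).$$
Here the cubic remainder is at most $|z/\sigma|^3\sum q_i^2$. At the two endpoints this function is at most $-\frac14\log^3x$. By concavity the same bound holds beyond them.

Maximizing in $z$ gives item 2. Integrating gives item 3, because $d\lambda'/\lambda'=(1+o(1))\,dz/\sigma$ inside the interval, while the outside contributes at most $C_0x\,e^{-(\log^3x)/4}=o(1/\sigma)$.

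Finally, $\mathbb E_\lambda G^2=n_-D/x$ is at most $1$ and tends to $1$. Also $\mathbb E_\lambda G^4\le(3n_-^2v^2+n_-v)/\sigma^4=O(1)$, so $\mathbb E_\lambda[G^2;\Gamma^c]\to0$. ∎

### C.3 The overshoot

Let $W(z)$ be the overshoot of the walk $\ell_n(\lambda)$ when it first exceeds $z\ge0$. Lorden (1970) proves that
$$\sup_z\mathbb E_\lambda W(z)\le\frac{\mathbb E_\lambda(\xi^+)^2}D,\qquad\sup_z\mathbb E_\lambda W(z)^2\le\frac43\,\frac{\mathbb E_\lambda(\xi^+)^3}D.\tag{12}$$
By Lemma 9, the mean overshoot is uniformly bounded. If $\alpha=2$, it tends to zero with $\lambda$.

**Lemma 11.** *There is $r(\lambda)\in[(1-\lambda)\tilde D/D,\ \tilde D/D]$ such that $\mathbb E_\lambda\int_z^{z+h}e^{-W(u)}du=h\,r(\lambda)+O(1)$, uniformly in $z,h\ge0$ and $\lambda$.*

*Proof.* Let $\tau^+$ and $\tau^-$ be the first times $n\ge1$ with $\ell_n(\lambda)>0$ and $\ell_n(\lambda)\le0$, respectively. Put $H=\ell_{\tau^+}(\lambda)$ and $r=\mathbb E_\lambda(1-e^{-H})/\mathbb E_\lambda H$.

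A ladder step of height $H$ contributes $1-e^{-H}$ to $\int e^{-W}$. By Wald's identity, the steps up to and including the one crossing $z$ contribute $r\,(z+\mathbb E_\lambda W(z))$ in expectation. The part beyond $z$ is at most $1$. Hence $\mathbb E_\lambda\int_0^ze^{-W}=rz+O(1)$.

To compute $r$, we use the duality relations $\mathbb E\tau^\mp=1/\mathbb P(\tau^\pm=\infty)$, which hold for any random walk (Siegmund, 1985, Chapter VIII). Changing measure and applying Wald's identity,
$$r=\frac{\mathbb P(\tau^+=\infty)}{D\,\mathbb E_\lambda\tau^+}=\frac{\mathbb P_\lambda(\tau^-=\infty)}{D\,\mathbb E\tau^-}=\frac{\tilde D}D\cdot\frac{\mathbb E\big(1-e^{\ell_{\tau^-}(\lambda)}\big)}{\mathbb E|\ell_{\tau^-}(\lambda)|}.$$
Since $\log(1-\lambda)\le\ell_{\tau^-}(\lambda)\le0$, the last ratio lies in $[1-\lambda,1]$. ∎

### C.4 Proof of Proposition 7(d)–(f)

Let $\tau_u=\min\{n\in\mathcal N:Z_n>u\}$, and take $w$ and $L_n$ from (8). Changing measure to the mixture gives
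$$J_N(x,x')=\sqrt x\int j(\lambda)\,w(d\lambda),\qquad j(\lambda)=\frac1{\sqrt x}\int_x^{x'}\mathbb E_\lambda\Big[\frac{e^u}{L_{\tau_u}};\,\tau_u\le N\Big]du.$$

First let $\eta=0$ and $x'=x+h$. By (10), $j\le Ch$ for all $\lambda\in[0,1]$.

Suppose that $1/(3N)\le\lambda\le1/8$ and $n_+\le N$. On $\Gamma$ we have $n_-<\tau_u\le n_+$ for all $u\in[x,x+h]$, so
$$\frac{e^u}{\sqrt x\,L_{\tau_u}}=(1+o(1))\sqrt{\frac v{2\pi D}}\;e^{-(Z_{\tau_u}-u)}.$$
Given the first $n_-$ samples, the process $\ell_n(\lambda)+G^2/2$, $n\ge n_-$, is a random walk. Let $\tilde W(u)$ be its overshoot over $u$. On $\Gamma$ it starts below $x-1$, and up to time $n_+$ it stays within some deterministic $\zeta=o(1)$ of $Z_n$. Comparing first passage times gives
$$\tilde W(u-\zeta)-2\zeta\le Z_{\tau_u}-u\le\tilde W(u+\zeta)+2\zeta.\tag{13}$$
So $\int_x^{x+h}e^{-(Z_{\tau_u}-u)}du=\int_x^{x+h}e^{-\tilde W(u)}du+o(1)$ on $\Gamma$. Apply Lemma 11 conditionally on the first $n_-$ samples, and note that $\Gamma^c$ contributes $o(1)$. For large $x$ we obtain
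$$\Big|j(\lambda)-h\,r(\lambda)\sqrt{\frac v{2\pi D}}\Big|\le C,\tag{14}$$
with $C$ independent of $h$ and $\lambda$.

**(d)** Fix a small $\delta>0$ and split the range of $\lambda$ into three parts.

The first is $\Lambda=[e^{-(1-\delta)x/\alpha},e^{-\delta x}]$, of mass $(1/\alpha-O(\delta))x$. By Lemma 9, (14) applies there, and uniformly
$$r(\lambda)\sqrt{\frac v{2\pi D}}\to(\alpha-1)\sqrt{\frac{\alpha(\alpha-1)}{2\pi}}=\alpha\gamma_\alpha.$$

The second is $\lambda\le e^{-(1+\delta)x/\alpha}$, of mass $O(x)$. There $ND\to0$, so Pinsker's inequality gives $\mathbb P_\lambda(\tau_x\le N)\le\mathbb P(\tau_x\le N)+\sqrt{ND/2}\to0$. By (10), $j\to0$ uniformly.

The rest has mass $O(\delta x+\sqrt x)$, and $j\le Ch$ there. Add the three parts and let $\delta\downarrow0$.

**(e)** For $\lambda\in[1/16,1/8]$ we have $n_+\le Cx$. By (14), a large fixed $h$ makes $j\ge2$ on this interval, whose mass is $\log2$.

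**(f)** Now let $\eta>0$. For $\lambda\in[e^{-x/(4\alpha)},e^{-x/(8\alpha)}]$, choose $n\in\mathcal N$ with $nD\in[2x,2(2+\eta)x]$. For large $x$ we have $n\le N$. Apply Lemma 10 at level $nD$.

The previous grid point is at most $n/(1+\eta)\le n_-$. Hence on $\Gamma$ we have $\tau_u=n$ for all $u\in[Z_n-1,Z_n)$, and this interval lies in $[x,3(2+\eta)x]$. By item 3,
$$j(\lambda)\ge(1-o(1))\,e^{-1}\sqrt{\alpha(\alpha-1)/\pi}.$$
These $\lambda$ have mass $x/(8\alpha)$. ∎

## Appendix D. Proving Theorem 4

### D.1 The lower bound

Fix small $\theta,\delta>0$ and a large round $t$. Put $x=g(t)$, $\rho=N_1(t)$ and $A=\{\rho\le\theta t\}$. Let $w$ now be $d\lambda/\lambda$ restricted to $\Lambda=[e^{-(1-\delta)x/\alpha},e^{-\delta x}]$, with total mass $|w|$, and let $L_n=\int e^{\ell_n}dw$. We show that
$$\mathbb P(A)\ge(1-o(1))\,|w|\sqrt{\frac{\alpha(\alpha-1)x}{2\pi}}\;e^{-x-b-1/2}.\tag{15}$$
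We may assume $\mathbb P(A)\le x^2e^{-x}$, since otherwise (15) already holds. All estimates below are uniform in $\lambda\in\Lambda$. The profile gives $D\,\mathbb E_\lambda\rho\le x+b+o(1)$. Markov's inequality and Lemma 9 then give $\mathbb P_\lambda(A^c)\le e^{-\delta x/3}$.

**The number of pulls concentrates.** If $D\rho\le x-2x^{2/3}$ and (11) holds, then $A$ occurs and $\ell_\rho(\lambda)\le x-x^{2/3}$. The likelihood ratio of the first $t$ rounds is $e^{\ell_\rho(\lambda)}$, so
$$\mathbb P_\lambda(D\rho\le x-2x^{2/3})\le O(x^{-1/3})+e^{x-x^{2/3}}\,\mathbb P(A)=O(x^{-1/3}).$$
Thus $\mathbb E_\lambda(x-D\rho)^+=O(x^{2/3})$. Together with the profile, this gives $\mathbb E_\lambda|D\rho-x|=O(x^{2/3})$. By Markov's inequality, the event $\Gamma'=\Gamma\cap\{n_-\le\rho\le n_+\}$ fails with probability $\omega=O(\log^{-2}x)$.

**The history is informative about $\lambda$.** Let $\iota=\ell_\rho(\lambda)-\log(L_\rho/|w|)$, so that $\mathbb E_\lambda e^{-\iota}=1$. By Jensen's inequality, the complement of $\Gamma'$ contributes at least $\omega\log\omega=o(1)$ to $\mathbb E_\lambda\iota$. On $\Gamma'$, Lemma 10 gives
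$$\iota\ge\log\frac{|w|\sigma}{\sqrt{2\pi}}-\frac{G^2}2-o(1).$$
Since $\mathbb E_\lambda G^2\le1$ and $\omega\log x\to0$, we get
$$\mathbb E_\lambda\iota\ge I-o(1),\qquad I:=\log\Big(|w|\sqrt{\frac{\alpha(\alpha-1)x}{2\pi}}\Big)-\frac12.$$

**Change of measure.** Let $\bar{\mathbb P}=\int\mathbb P_\lambda\,w(d\lambda)/|w|$. On the first $t$ rounds, its density with respect to $\mathbb P$ is $L_\rho/|w|$. By Wald's identity,
$$\mathrm{KL}(\bar{\mathbb P},\mathbb P)=\int\big(D\,\mathbb E_\lambda\rho-\mathbb E_\lambda\iota\big)\frac{w(d\lambda)}{|w|}\le x+b-I+o(1).$$
Data processing for the event $A$ bounds the left side below by $(1-e^{-\delta x/3})\log(1/\mathbb P(A))-o(1)$. This proves (15).

Insert (15) into (3), use $e^{-x}=t^{-1}(\log t)^{-c}$, and sum over $t$. Letting $\theta,\delta\downarrow0$, so that $|w|/x\to1/\alpha$, gives the stated bound. ∎

### D.2 The profile of $\mathrm{KL}_{\inf}$-UCB

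Put $x=g(T)$. If $D\le1/T$, then $D\,N_1(T)\le1$ and there is nothing to prove. Otherwise $\lambda\ge e^{-2x}$ for large $T$, so Lemma 10 applies.

Since arm 2 is never rejected, $N_1(T)\le\tau_x$. Since $Z_n\ge\ell_n(\lambda)$, the time $\tau_x$ is no later than the first passage of $\ell_n(\lambda)$ above $x$. Wald's identity gives
$$D\,\mathbb E_\lambda N_1(T)-x\le\mathbb E_\lambda\ell_{\tau_x}(\lambda)-x\le\mathbb E_\lambda W(x)-\mathbb E_\lambda\big(x-\ell_{\tau_x}(\lambda)\big)^+.$$
By (12) the right side is bounded above, which gives a finite $b$.

If $\alpha=2$, mean overshoots tend to zero as $\lambda\downarrow0$. On $\Gamma$, Lemma 10 and (13) give
$$x-\ell_{\tau_x}(\lambda)\ge G^2/2-\tilde W(x+\zeta)-o(1).$$
Since $\mathbb E_\lambda[G^2;\Gamma]\to1$, the subtracted expectation is at least $1/2-o(1)$. So the profile holds with $b=-1/2$. ∎
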